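\documentclass[twocolumn,prl,aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\expt}[1]{\langle{#1}\rangle}
\newcommand{\dg}{^\dagger}
\newcommand{\erf}[1]{Eq.~(\ref{#1})}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{coro}{Corollary}

\begin{document}

\title{Optimal Purification of Large Noisy Registers using Ideal Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how pure a large register can be kept when each site is weakly monitored and suffers independent Markovian noise, assuming instantaneous, error-free unitary control. For depolarized qubits we find the least mean entropy per qubit at every time, in the limit of many qubits, and give a feedback algorithm that attains it. Its steady-state value is exponentially small in the ratio of measurement strength to noise rate, whereas separate control of each qubit gives at best the inverse of this ratio. We then find the exact strong-measurement exponent for any finite site dimension, any observable, and any on-site noise whose jump operators have no common eigenvector.
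\end{abstract}

\maketitle

Feedback applied during a continuous measurement can make a quantum system purify faster~\cite{Jac03,ComJac06}. Combes, Wiseman and Jacobs showed that the gain can be collective: when $n$ qubits are monitored separately, permuting their joint basis states speeds up the measurement by a factor of order $n$~\cite{CWJ}. They proposed using this for read-out, stabilization and error correction. Simpler protocols with the same scaling followed~\cite{CDW,Til16}, as did bounds for registers measured in unbiased bases~\cite{CWJO}. These speed-ups, however, refer to a noiseless register at vanishing infidelity, a regime that large registers approach very slowly~\cite{Til16} and that decoherence removes altogether. Protocols known to be optimal at finite times concern, to our knowledge, only one qubit~\cite{WisBou08,Li13,Jia20}; see Ref.~\cite{Liu26} for recent long-time results. It has thus remained unknown what collective feedback can achieve against noise.

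Here we answer this question for large registers with ideal unitary control. For depolarized qubits we obtain the globally optimal entropy per qubit for every time, measurement strength, detector efficiency and noise rate. The residual entropy falls exponentially with the measurement strength, and not merely inversely as it does for independently controlled qubits. Without noise, the same algorithm reads the whole register in a time independent of $n$, which is also optimal. We then treat $d$-dimensional sites with arbitrary on-site noise whose jump operators have no common eigenvector, and reduce the optimal exponent to a maximization over two states of one site.

The register has $n$ sites of dimension $d$. At each site an observable $X$, not a multiple of the identity, is measured with strength $\kappa$ and efficiency $0<\eta\le1$, and noise acts through finitely many jump operators $L_a$. The conditional state obeys the stochastic master equation~\cite{WM10}
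\begin{align}\label{sme}
d\rho=\sum_{r=1}^n\Big\{&2\kappa\,dt\,\mathcal D[X_r]\rho+\sqrt{2\eta\kappa}\,dW_r\,\mathcal H[X_r]\rho\nonumber\\
&+dt\sum_a\mathcal D[L_{a,r}]\rho\Big\},
\end{align}
with $\mathcal D[M]\rho=M\rho M\dg-\frac12\{M\dg M,\rho\}$ and $\mathcal H[X]\rho=\{X-\expt X,\rho\}$. The records are
\begin{equation}
dy_r=\sqrt{2c}\,\expt{X_r}\,dt+dW_r,\qquad c=4\eta\kappa .
\end{equation}
A {\em protocol} applies bounded Hamiltonians, and instantaneous unitaries at a discrete set of times, to the whole register. These may depend on the past records and on random numbers. There are no additional ancillas and no resets. The initial state is completely mixed, so $\rho$ always has full rank. Our figure of merit is the mean von Neumann entropy per site,
\begin{equation}
s_n(t)=\E\,S(\rho(t))/n .
\end{equation}

We begin with qubits, taking $X=\sigma_z$ and $L_a=\sqrt{\Gamma/4}\,\sigma_a$ for $a=x,y,z$, so that the noise shrinks a Bloch vector at rate $\Gamma\ge0$. Two facts guide the analysis. First, a detector removes entropy at a rate of at most $c$, its Shannon capacity~\cite{Sha48}, and reaches this rate only when its expected signal is zero. Second, at a given entropy the noise does least harm to a product of equally polarized qubits. These seem to conflict, since polarized qubits give predictable signals. But if all the qubits are flipped together, conditioned on one unknown bit, the signals become unpredictable while the noise acts as before. This extends the idea of Ref.~\cite{CWJ} of placing rival hypotheses at the largest Hamming distance.

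Let $h(m)$ be the entropy of a qubit whose Bloch vector has length $m$, and define $f$ on $(0,\ln2]$ by
\begin{equation}
f(h(m))=m\artanh m .
\end{equation}
With $m=\tanh u$ one finds $f'=-1-\sinh(2u)/2u$, so $f$ is convex and $f'\le-2$. Let $s(t)$ solve
\begin{equation}\label{ode}
\dot s=\Gamma f(s)-c,\qquad s(0)=\ln2 ,
\end{equation}
where for $\Gamma=0$ we set $s(t)=\max\{\ln2-ct,0\}$.

\begin{theo}\label{t1}
For depolarized qubits, every protocol has $s_n(t)\ge s(t)$ for all $n$ and $t$. For fixed $c$ and $\Gamma$ there are protocols, using only permutations of the logical basis, for which
\begin{equation}\label{rate}
\sup_{t\ge0}\,[s_n(t)-s(t)]=O(n^{-1/4}\ln n).
\end{equation}
\end{theo}

For $\Gamma>0$ the optimal steady state therefore has entropy $s_\infty=h(m_\infty)$, where
\begin{equation}\label{steady}
m_\infty\artanh m_\infty=4\eta\kappa/\Gamma .
\end{equation}
This is also the limit of feedback cooling. By subadditivity and concavity of $S$, the mean fraction of qubits with $\sigma_z=-1$ is always at least $p_\infty=(1-m_\infty)/2$. At long times and large $n$, our algorithm reaches this fraction at the start of every round. For $c\gg\Gamma$ we have $p_\infty\sim e^{-2c/\Gamma}$.

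For comparison, suppose that only single-qubit unitaries are used. Then $\rho$ remains a product, and \erf{sme} gives $d\E m^2/dt\le2c(1-\E m^2)-2\Gamma\E m^2$ for each qubit. Hence $\E m^2\le c/(c+\Gamma)$. The excited fraction is then at least $\Gamma/[4(c+\Gamma)]$, and $s_n\ge\Gamma\ln2/(c+\Gamma)$ because $h(m)\ge(1-m^2)\ln 2$. At $c=5\Gamma$ the excited fraction exceeds $0.04$, while $p_\infty\approx4.5\times10^{-5}$.

We first prove the lower bound, by balancing entropy production against information gain as in Refs.~\cite{TouLlo00,SagUed08,Lei26}. In the eigenbasis of $\rho$, with eigenvalues $\lambda_0\ge\lambda_1\ge\cdots$, define
\begin{align}
P(M)&=\sum_{ij}|M_{ji}|^2\lambda_i\ln(\lambda_i/\lambda_j),\\
Q(M)&=\sum_{ij}|M_{ji}|^2\sqrt{\lambda_i\lambda_j},\\
G(M)&=\sum_{ij}|\tilde M_{ji}|^2\lambda_i\lambda_j\frac{\ln(\lambda_i/\lambda_j)}{\lambda_i-\lambda_j},\label{G}
\end{align}
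where $\tilde M=M-\expt M$ and the fraction is $1/\lambda_i$ when $\lambda_i=\lambda_j$. The term $\mathcal D[M]\rho$ increases $S$ at the rate $P(M)=P(\tilde M)$, which is nonnegative for Hermitian $M$. The It\^o correction from $\sqrt{2\eta\kappa}\,\mathcal H[X]\rho$ is
\[
-\eta\kappa\sum_{ij}|\tilde X_{ji}|^2(\lambda_i+\lambda_j)^2\frac{\ln(\lambda_i/\lambda_j)}{\lambda_i-\lambda_j},
\]
which equals $-2\eta\kappa P(X)-cG(X)$. Unitaries leave $S$ unchanged, so
\begin{align}\label{bal}
n\dot s_n=\E\sum_r\Big[&\sum_aP(L_{a,r})+2\kappa(1-\eta)P(X_r)\nonumber\\
&-c\,G(X_r)\Big].
\end{align}
For all real $\xi$ and $\nu$ we have
\begin{gather}
G(X)\le Q(X-\xi)=Q(\tilde X)+(\expt X-\xi)^2,\label{GQ}\\
P(M)\ge\nu\expt{M\dg M}-2e^{\nu/2}Q(M).\label{PQ}
\end{gather}
The first holds because the logarithmic mean is at least the geometric mean, and the second because $v\ge\nu-2e^{(\nu-v)/2}$ for all real $v$. Also $Q(M)\le\|M\|^2$. The drift of $S$ is thus bounded below. Its martingale part has bounded integrands, so $s_n$ is absolutely continuous and \erf{bal} holds almost everywhere.

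\begin{lemma}\label{mono}
Let $M$ act on one site. If other sites are measured and discarded, then on average over the outcomes $Q(M)$ does not decrease and $P(M)$ does not increase.
\end{lemma}

\begin{proof}
For $0\le v\le1$, the quantity $\Tr[\rho^{1-v}M\dg\rho^vM]$ does not decrease under channels on the other sites. This is the monotonicity form of Lieb's concavity theorem~\cite{Lie73}. Apply it to the channel that records the outcome. The claim for $Q$ is the case $v=1/2$. The claim for $P$ follows by differentiating at $v=0$, where equality holds.
\end{proof}

The next lemma is the differential form of the quantum Mrs.~Gerber's lemma of Beigi and Mehrabi~\cite{BeiMeh26}, which extends Ref.~\cite{WynZiv73}. For completeness we give a short proof, using King's choice of unbiased axes~\cite{Kin02}.

\begin{lemma}\label{mgl}
Every full-rank state of $n$ qubits satisfies $\frac14\sum_{r,a}P(\sigma_{a,r})\ge nf(S(\rho)/n)$.
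\end{lemma}

\begin{proof}
For $n=1$ this is an equality; we proceed by induction. The left side does not depend on the Bloch axes, so choose them such that $\expt{\sigma_{x,1}}=\expt{\sigma_{y,1}}=0$. Let $V$ be either of these operators. Measuring $V$ leaves the other qubits in equally likely states $\rho_\pm$. Put $\omega=(\rho+V\rho V)/2$ and $\Delta=\rho-\omega$. Then, with $D$ the relative entropy,
\[
\chi\equiv S(\rho)-\tfrac12[S(\rho_+)+S(\rho_-)]=\ln2-D(\rho\|\omega).
\]
The function $v\mapsto\|\Delta-v\omega\|_1$ is convex and even, and equals $|v|$ for $|v|\ge1$. It therefore equals $\int|u-v|\,d\mu(u)$ for a symmetric probability measure $\mu$ on $[-1,1]$. It follows that $\Tr(\alpha\omega+\beta\Delta)_+=\int(\alpha+\beta u)_+d\mu$ for all real $\alpha,\beta$, where the subscript denotes the positive part. Frenkel's formula~\cite{Fre23}, in the form of Ref.~\cite{HirTom24}, states that
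\[
D(\rho\|\rho')=\int_1^\infty\!\Big[\frac{\Tr(\rho-v\rho')_+}{v}+\frac{\Tr(\rho'-v\rho)_+}{v^2}\Big]dv ,
\]
and it holds for probability measures too. So the relative entropies among $\omega$ and $\omega\pm\Delta$ equal those among $\mu$ and $(1\pm u)\mu$. Hence $\chi=\int h(|u|)\,d\mu$ and
\[
\tfrac12P(V)=\tfrac12D(V\rho V\|\rho)=\int u\artanh u\,d\mu\ge f(\chi).
\]
By Lemma~\ref{mono} and induction, the other qubits contribute at least $\frac{n-1}2\sum_\pm f(S(\rho_\pm)/(n-1))$. By convexity, this and $f(\chi)$ sum to at least $nf(S(\rho)/n)$. Finally, average over the two choices of $V$ and use $P(\sigma_{z,1})\ge0$.
\end{proof}

Since $G(\sigma_{z,r})\le1$, \erf{bal}, Lemma~\ref{mgl} and Jensen's inequality give
\begin{equation}\label{dineq}
\dot s_n\ge\Gamma f(s_n)-c .
\end{equation}
As $f$ is decreasing, $s_n(t)\ge s(t)$.

We next give the algorithm. Call $K=\lceil n^{3/4}\rceil$ of the qubits {\em pointers} and the other $N=n-K$ {\em carriers}. Write basis states as strings of $\pm1$, and let the {\em weight} of a string be its number of carriers equal to $-1$. Time is divided into rounds of length $\delta=n^{-1/2}$, in a fixed unit, and each round into $K$ equal slots. There are two operations.

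1. {\em Sort.} At the start of a round, permute the basis so that the eigenvalues of $\rho$, in decreasing order, occupy the strings in order of increasing weight.

2. {\em Broadcast.} At the start of slot $k$, flip all the carriers if pointer $k$ equals $-1$.

Sorting is reversible compression, as in algorithmic cooling~\cite{SchVaz99}. Broadcasting is the fan-out used for ancilla-assisted read-out~\cite{Cor25}, but here its targets are the very qubits being purified.

Under this algorithm $\rho$ stays diagonal. It is the posterior distribution of a classical string whose bits flip at rate $\Gamma/2$ and are observed in white noise. We will track a list of strings that almost certainly contains the true one. The following lemma shows that few candidates can fit the record well.

\begin{lemma}\label{list}
Let $dy=\sqrt{2c}\,x(t)\,dt+dW$ be an $N$-component record with a fixed signal $|x_r(t)|\le1$. Let $\Delta_ky$ be its increment in the $k$th of $K$ slots of length $\delta/K$. For $u\in[-1,1]^K$ and $z\in\{\pm1\}^N$ define
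\[
\Lambda(u,z)=\exp\sum_k\big[\sqrt{2c}\,u_k\,z\cdot\Delta_ky-c\,u_k^2N\delta/K\big].
\]
If the $u_k$ have mean zero and are independent of each other and of $W$, then $\E\Lambda(u,z)\le\exp(2c^2N^2\delta^2/K)$.
\end{lemma}

\begin{proof}
Averaging over $W$ leaves $\exp\sum_ku_kv_k$, with $|v_k|\le2cN\delta/K$. Now use $\E e^{u_kv_k}\le\cosh v_k\le e^{v_k^2/2}$.
\end{proof}

For $b=h(m)<\ln2$, let $B(b)$ be the set of carrier strings of weight at most $N(1-m)/2$, and let $B(\ln2)$ contain all carrier strings. Then $Nb-O(\ln n)\le\ln|B(b)|\le Nb$. Let $e_j(b)$ be the probability that the carriers lie outside $B(b)$ just after the sort at time $j\delta$. We claim that, for a suitable $\zeta=O(n^{-1/4}\ln n)$,
\begin{equation}\label{step}
\begin{gathered}
e_{j+1}(b')\le e_j(b)+O(n^{-2}),\\
b'=b+\delta[\Gamma f(b)-c+\zeta].
\end{gathered}
\end{equation}
This holds uniformly for $s_\infty\le b\le\ln2$ if $\Gamma>0$, and whenever $b'>0$ if $\Gamma=0$.

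To prove it, fix any string at the start of the round whose carriers lie in $B(b)$, and write $R=n^{1/4}\ln n$. Let $u_k$ be the product of the values that pointers $1,\dots,k$ had when they were used. In slot $k$ the carriers hold $u_kz(t)$, where $z(t)$ changes only by noise. The gates within a round do not depend on the record, so we may condition on the whole trajectory and treat the signal as fixed. By Bernstein's inequality and Gaussian tail bounds, the following hold with probability $1-O(n^{-2})$.

(i) There are $O(n^{1/2})$ noise flips on the carriers and $O(n^{1/4})$ on the pointers.

(ii) The string $z(\delta)$ lies in a fixed set $\mathcal Z$ with
\[
\ln|\mathcal Z|\le N[b+\delta\Gamma f(b)]+O(R).
\]
This is trivial if $b=\ln2$ or $\Gamma=0$. Otherwise the weight of $z(\delta)$ is at most $N(1-me^{-\Gamma\delta})/2+O(R)$. We then use that $h$ is smooth on $[0,m_\infty]$, with $h(me^{-\Gamma\delta})=b+\delta\Gamma f(b)+O(\delta^2)$.

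(iii) For the carriers' record, $\ln\Lambda(u,z(\delta))\ge cN\delta-O(R)$. Indeed, the left side is $2c\int_0^\delta z(\delta)\cdot z(t)\,dt-cN\delta$ plus a centered Gaussian of variance $2cN\delta$, and by (i) the integral is $N\delta-O(1)$.

Now list all pairs $(u',z')\in\{\pm1\}^K\times\mathcal Z$ that reach the threshold in (iii). Apply Lemma~\ref{list} with $u'$ uniform, noting that $N^2\delta^2/K=O(n^{1/4})$. By Markov's inequality, with probability $1-O(n^{-2})$ the number of listed pairs is at most
\[
2^K\exp\{N[b+\delta\Gamma f(b)-c\delta]+O(R)\}.
\]
The true pair determines the final carriers, $u_Kz(\delta)$. It also determines each pointer at its time of use, so by (i) it leaves $K^{O(n^{1/4})}=e^{O(R)}$ possibilities for the final pointers. Take $\zeta$ to be a large multiple of $R/(N\delta)$. We then have a list of at most $2^K|B(b')|$ strings, computed from the record, that contains the true string except with probability $e_j(b)+O(n^{-2})$. The $2^K|B(b')|$ most probable strings do at least as well, and the next sort moves exactly these into $\{\pm1\}^K\times B(b')$. This proves \erf{step}.

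Let $b_i$ be the iterates of $b\mapsto b'$ from $b_0=\ln2$. For $\Gamma>0$ and large $n$, this map is increasing, preserves $[s_\infty,\ln2]$, and contracts distances by a factor $1-2\Gamma\delta$. It differs from the time-$\delta$ flow of \erf{ode} by $O(\delta\zeta)$. Hence $b_i=s(i\delta)+O(\zeta)$, uniformly in $i$.

Since $e_j(\ln2)=0$ for every $j$, we may start the iteration at any round. To treat time $j\delta$, start it $i=\min\{j,n\}$ rounds earlier. Then $e_j(b_i)=O(1/n)$, and $b_i=s(j\delta)+O(\zeta)$ because $s(t)$ converges exponentially. Fano's inequality gives $ns_n(j\delta)\le K\ln2+Nb_i+O(1)$. Intermediate times are covered by $\dot s_n\ge-c$, which gives $s_n(t)\le s_n(j\delta)+c\delta$ for $(j-1)\delta\le t\le j\delta$.

For $\Gamma=0$ the same bounds apply with $b_i=\ln2-i\delta(c-\zeta)$, for as long as this is positive. Afterwards $s_n$ cannot increase, since $P(X_r)=0$ for diagonal states. This completes the proof of Theorem~\ref{t1}.

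In the absence of noise the algorithm is reversible, so it performs rapid measurement in the sense of Ref.~\cite{CWJ}. It gives the following counterpart of Shannon's coding theorem.

\begin{coro}
Let $\Gamma=0$, and prepare the qubits in a uniformly random logical basis state. For fixed $t>(\ln2)/c$, permutation feedback identifies that state by time $t$ with probability tending to one as $n\to\infty$. For $t<(\ln2)/c$, every protocol succeeds with probability at most $\exp[-n(\sqrt{\ln2}-\sqrt{ct})^2]$.
\end{coro}

\begin{proof}
By time $(\ln2)/c+o(1)$ the string lies, with probability $1-o(1)$, in a known set of size $e^{o(n)}$. Permute this set into a code of minimum distance $n/4$, which exists by the Gilbert--Varshamov bound, and measure for the remaining time $\tau$. Each wrong codeword is preferred to the true one with probability at most $e^{-cn\tau/4}$, so the error vanishes. Inverting the known permutations gives the initial string.

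For the converse, fix the protocol's random numbers. Given any initial string, each record has drift at most $\sqrt{2c}$ in modulus. By Girsanov's theorem, the density of the records relative to Wiener measure has $\alpha$th moment at most $e^{\alpha(\alpha-1)cnt}$ for $\alpha>1$. H\"older's inequality on the $2^n$ decoding regions bounds the success probability by $e^{(\alpha-1)cnt}\,2^{-n(1-1/\alpha)}$. Take $\alpha^2=(\ln2)/(ct)$.
\end{proof}

Without control each bit is misread with probability $e^{-ct(1+o(1))}$, so reading all of them takes a time asymptotic to $(\ln n)/c$. At any fixed error probability, the optimal speed-up is therefore asymptotic to $\log_2n$.

We now allow any $d$, $X$ and $L_a$ in \erf{sme}. For a state $\psi$ of one site, define its signal and its leakage rate by
\begin{equation}
x_\psi=\expt X_\psi,\qquad \ell_\psi=\sum_a\big(\expt{L_a\dg L_a}_\psi-|\expt{L_a}_\psi|^2\big).
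\end{equation}
We assume that the $L_a$ have no common eigenvector, which means that $\ell_\psi\ge\ell_{\min}>0$ for all pure states. Let
\begin{equation}\label{A}
A=\max_{\psi,\phi}\left(\frac{x_\psi-x_\phi}{\sqrt{\ell_\psi}+\sqrt{\ell_\phi}}\right)^2,
\end{equation}
where $\psi$ and $\phi$ range over all pure states if $\eta=1$, and over eigenvectors of $X$ if $\eta<1$. The lowest entropy that can be sustained is
\begin{equation}
s_*=\inf\;\limsup_{T\to\infty}\frac1T\int_0^Ts_n(t)\,dt ,
\end{equation}
where the infimum is over all $n$ and all protocols.

\begin{theo}\label{t2}
Fix $X$, $\eta$, and jump operators with no common eigenvector. Then, as $\kappa\to\infty$,
\begin{equation}
s_*=\exp[-4\eta\kappa A\,(1+o(1))].
\end{equation}
If $\eta=1$, there is a constant $C$ such that $C^{-1}e^{-cA}\le s_*\le Cc^2e^{-cA}$ for all large $c$.
\end{theo}

For example, take $X=\mathrm{diag}(0,\dots,d-1)$ and depolarization at rate $\Gamma$. Then $\ell_\psi=\Gamma(d-1)/d$ and $cA=\eta\kappa\,d(d-1)/\Gamma$, so the $d^2$ scaling of Ref.~\cite{CWJ} reappears in the exponent.

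As a second example, take a thermally relaxing qubit with $X=\sigma_z$, which leaves its two levels at rates $\gamma_\pm>0$ and may also dephase. Its eigenstates give $A=4/(\sqrt{\gamma_+}+\sqrt{\gamma_-})^2$. No other pair does better. To see this, choose $\xi$ so that $1\mp\xi=\sqrt{A\gamma_\pm}$. A pure state with populations $p_\pm$ then has $(x_\psi-\xi)^2\le A(\gamma_+p_+^2+\gamma_-p_-^2)\le A\ell_\psi$.

In the proof, $C$ denotes constants independent of $n$ and $\kappa$. We start with the lower bound for $\eta=1$. By \erf{A}, the intervals with centers $x_\psi$ and radii $\sqrt{A\ell_\psi}$ intersect pairwise, so they have a common point $\xi$. Thus
\begin{equation}\label{helly}
(x_\psi-\xi)^2\le A\ell_\psi .
\end{equation}
The left side is convex in the state and $\ell$ is concave. Hence \erf{helly} and $\ell\ge\ell_{\min}$ hold for mixed states too.

To handle correlations between the sites we use a conditioning argument like that of Ref.~\cite{BraHar17}. Fix a single-site measurement with rank-one elements $E_k$ that span all $d\times d$ matrices. Applied to one site of a state $\varrho$, it leaves the other sites in the state $\varrho_k$ with probability $p_k$. The states $\omega_k=\sqrt\varrho E_k\sqrt\varrho/p_k$ average to $\varrho$ and have the same nonzero eigenvalues as $\varrho_k$. Therefore
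\[
\chi\equiv S(\varrho)-\sum_kp_kS(\varrho_k)=\sum_kp_kD(\omega_k\|\varrho).
\]
For an operator $M=\sum_km_kE_k$ on the measured site, Pinsker's inequality gives
\begin{equation}\label{pinsker}
Q(\tilde M)=\sum_km_kp_k\Tr[\tilde M\dg(\omega_k-\varrho)]\le C\sqrt\chi .
\end{equation}

Imagine measuring the sites of $\rho$ in turn in this way. Let $\chi_r$ and $\ell_r$ refer to site $r$, in the state conditioned on the outcomes at sites $1,\dots,r-1$. Averaged over the outcomes, $\sum_r\chi_r$ telescopes to $S(\rho)$. Bound $G(X_r)$ by $Q(X_r-\xi)$, and use Lemma~\ref{mono} to pass to the conditioned state. In that state apply Eqs.~(\ref{GQ}), (\ref{helly}) and (\ref{pinsker}), and \erf{PQ} with $M=\tilde L_a$. The $r$th term of \erf{bal} is then at least the mean of
\[
(\nu-cA)\ell_r-C(e^{\nu/2}+c)\sqrt{\chi_r}.
\]
Taking $\nu=cA+1$ and using concavity of the square root, we obtain
\begin{equation}
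\dot s_n\ge\ell_{\min}-Ce^{cA/2}\sqrt{s_n}.
\end{equation}
Since $s_n$ is bounded, averaging over time gives $s_*\ge C^{-1}e^{-cA}$.

For $\eta<1$, fix $v>0$. Once $2\kappa(1-\eta)\ge v$, \erf{bal} lets us count $\sqrt v\,X$ as one more jump operator. The same argument gives $s_*\ge C_v^{-1}e^{-cA_v}$. Here $A_v$ is the maximum in \erf{A} over all pure states, with $v$ times the variance of $X$ added to $\ell$. Because $A_v\ge A>0$, the variances of the maximizers vanish as $v\to\infty$. Compactness then gives $A_v\to A$, as required.

For the upper bound, let $\psi_0,\psi_1$ attain \erf{A}, with signals $x_0,x_1$ and leakage rates $\ell_0,\ell_1$. Shifting $X$ does not affect \erf{sme}, and a rescaling of $X$ can be absorbed in $\kappa$ without changing $cA$. We may therefore assume that
\[
\|X\|\le1,\qquad x_0=-\sqrt{A\ell_0},\qquad x_1=\sqrt{A\ell_1}.
\]
Define $\theta$ by $(1-\theta)x_0+\theta x_1=0$, and put $\bar\ell=(1-\theta)\ell_0+\theta\ell_1$. We will broadcast by switching the carriers between $\psi_0$ and $\psi_1$. In a round of length $\delta$, each carrier then removes entropy $cA\bar\ell\delta$ and acquires about $\bar\ell\delta\ln(1/\delta)$. These balance at $\delta\approx e^{-cA}$.

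To make this precise we first reduce the dynamics to a classical one. Fix an orthonormal basis $\{\ket\alpha\}$ of the register and Hermitian operators $Y_r$, with $Y_r=0$ if $\eta<1$. After each short step $\tau$, apply the Markovian feedback $\exp(-i\sqrt{2\kappa}\sum_rY_r\Delta y_r)$~\cite{WM93}, followed by independent uniformly random phases on the basis states. Averaged over the phases, the state is diagonal. Expanding one step in $\tau$, the probability of $\alpha\to\alpha'$, weighted by $e^{i\mathbf k\cdot\Delta y}$, is
\[
\delta_{\alpha\alpha'}\big\{1+\tau[i\sqrt{2c}\,\mathbf k\cdot x(\alpha)-\mathbf k^2/2]\big\}+\tau w_{\alpha\alpha'}+o(\tau).
\]
Here $x(\alpha)$ has components $\bra\alpha X_r\ket\alpha$, and $w$ is the Markov generator with off-diagonal rates
\begin{equation}\label{rates}
\sum_{a,r}|\bra{\alpha'}L_{a,r}\ket\alpha|^2+2\kappa\sum_r|\bra{\alpha'}X_r-iY_r\ket\alpha|^2 .
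\end{equation}
Take powers of this matrix and let $\tau\to0$ at fixed $n$. The final label and any finite set of record increments converge jointly in law to those of a Markov chain with these rates, whose signal $x(\alpha)$ is observed in independent white noise. All our decisions depend on finitely many linear inequalities in such increments. Their success probabilities therefore converge as well, and we may work with the chain.

Divide the register into $K$ pointers, $J=\lceil\sqrt n\rceil$ {\em frame} sites and $N$ carriers. The frame is a repetition code that records whether the carriers should be in $\psi_0$ or $\psi_1$. Label the basis by three strings $\alpha=(q,g,z)$ over $\{0,\dots,d-1\}$. The pointers $q$ and the frame $g$ refer to an eigenbasis of $X$. Let $F(g)=1$ if $g$ has more ones than zeros, and $F(g)=0$ otherwise. Each carrier label $z_r$ refers to a basis whose zeroth vector is $\psi_{F(g)}$; for $\eta<1$ we take this to be an eigenbasis of $X$.

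For each carrier set $Y_r=i[\Pi_r,X_r]$, where $\Pi_r$ projects onto the labels with $z_r=0$. Set $Y_r=0$ on the other sites. A basis state with $z_r=0$ is then an eigenvector of $X_r-iY_r$, so the operators on carrier $r$ move it out of $z_r=0$ at exactly the rate $\ell_{F(g)}$. Each pointer and frame site jumps at a rate of at most $C$. Every jump alters just one symbol, unless it changes $F(g)$.

Let $T_K$ be the set of binary strings of length $K$ with $\lfloor\theta K\rfloor$ ones. A round starts with $q\in T_K$, $g=0$ and $z=0$, and has $K$ equal slots. At the start of slot $k$ we exchange the symbols $0$ and $1$ in pointer $k$ and throughout the frame, provided that the pointer holds $1-F(g)$ and that $g$ has unequal numbers of zeros and ones. The labels $z$ are left unchanged. This is an involution on labels, and hence a unitary.

We claim that there are constants $\epsilon,\beta_0>0$, with $\epsilon A\le1/2$, for which the following holds at all large $c$. Suppose that
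\begin{equation}\label{cond}
\delta=e^{\beta-cA},\quad\beta_0\le\beta\le\frac{cA}2,\quad c^2\delta\le\frac Kn\le\frac{\epsilon\beta}c .
\end{equation}
Then, with probability $1-o(1)$ as $n\to\infty$, the label after a round of length $\delta$ lies in a list $\mathcal L$, computed from the record, with $|\mathcal L|\le|T_K|e^{-2n\delta}$.

To prove this, let $q$ be the initial pointer string. Each statement below holds with probability $1-o(1)$. Fewer than $J/3$ frame sites and at most $C\delta K$ pointers jump. So $F$ changes only at the gates, and it equals $q_k$ in slot $k$ unless pointer $k$ has jumped. The final pointers thus differ from $(0,q_1,\dots,q_{K-1})$ in at most $C\delta K$ places. Carriers leave $z_r=0$ at a total rate of at most $N\ell_F$. Hence at most $pN$ of them ever do so, where $p=\delta(\bar\ell+C\delta)$. The signal is therefore $x_{q_k}$ for all but a fraction $C\delta$ of the pairs of a slot and a carrier. With $u_k=x_{q_k}$ and $\mathbf 1=(1,\dots,1)$, this gives
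\[
\ln\Lambda(u,\mathbf 1)\ge cN\delta(A\bar\ell-C\delta).
\]

Now apply Lemma~\ref{list} with $u_k=x_{q_k'}$, for independent bits $q'_k$ of mean $\theta$. Each member of $T_K$ has probability at least $e^{-o(n)}/|T_K|$. Also $2c^2N^2\delta^2/K\le2N\delta$ and $c\delta\le1$. By Markov's inequality, at most $|T_K|\exp[N\delta(C-cA\bar\ell)]$ members of $T_K$ reach the threshold. For each of them, list the at most $(ed/p)^{pN}$ possible carrier strings, $d^J$ frames, and $\exp[CK\delta\ln(1/\delta)]$ final pointer strings. Since $N\ge n/2$,
\begin{align}
\ln\frac{|\mathcal L|}{|T_K|}&\le N\delta\Big[\bar\ell\ln\frac1\delta-cA\bar\ell+C\Big]+CK\delta\ln\frac1\delta\nonumber\\
&\le n\delta\,[-\bar\ell\beta/2+C+C\epsilon\beta].
\end{align}
The constants do not depend on $\epsilon$ or $\beta$. Taking $\epsilon$ small and $\beta_0$ large proves the claim.

At the end of the round, a feedback unitary maps $\mathcal L$ into the starting labels of a new round with
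\[
K'=\max\{K-\lfloor n\delta\rfloor,\lceil c^2\delta n\rceil\}
\]
pointers. There is room, because $\ln(|T_K|/|T_{K'}|)\le n\delta\ln2+O(\ln n)$.

To start from an arbitrary state, first run the chain in an eigenbasis of $X$, with $Y_r=0$, for a time $c^{-1/2}$. During this time cycle each site through all permutations of its levels. The sites evolve independently, and each final level is identified with an error probability that vanishes as $c\to\infty$. For large $c$, the resulting list fits into $T_K$ with $K=\lfloor\epsilon An/2\rfloor$. Rounds with $\beta=cA/2$ then reduce $K/n$ to $c^2e^{-cA/2}+o(1)$, which is less than $\epsilon\beta_0/c$. Rounds with $\beta=\beta_0$ reduce it further to $c^2\delta+o(1)$, where from now on $\delta=e^{\beta_0-cA}$. All this takes a time of at most $C$. Continue the rounds for a further time $1/\delta$, and then repeat the whole cycle.

The number of rounds in a cycle is bounded independently of $n$, so each cycle succeeds with probability $1-o(1)$. By concavity, $ns_n$ is at most the entropy of the state averaged over records and phases. After start-up, this gives $s_n\le c^2\delta\ln2+o(1)$ at the end of each round. Within a round $s_n$ exceeds that bound by at most $Cc\delta$, since Eqs.~(\ref{bal})--(\ref{PQ}) give $\dot s_n\ge-Cc$. The start-up adds at most $C\delta$ to the time average. Hence $s_*\le Cc^2e^{-cA}$, and Theorem~\ref{t2} is proved.

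These protocols are benchmarks for experiment. They use fast, error-free gates, and we have not given efficient circuits for the sorting step. Large registers, however, are unavoidable. For depolarized qubits, replacing $\tilde X$ by $X-X_{00}$ in \erf{G} can only increase the sum. The $i=j=0$ term then vanishes. Every other term has weight at most $\lambda(1-\ln\lambda)$, where $\lambda\le1/2$ is the smaller of its two eigenvalues. Thus $G(X_r)\le8(1+1/\ln2)S(\rho)\le20S(\rho)$, and $\dot s_n\ge\Gamma f(s_n)-20cn\,s_n$. So no protocol reaches an entropy $s$ per qubit unless $n\ge\Gamma f(s)/(20cs)$.

In summary, with ideal unitary control, the least entropy per qubit of a large, weakly monitored, depolarized register is given at all times by \erf{ode}. Permutations of the logical basis attain it, so coherent control offers nothing further in that case. For any on-site noise whose jump operators have no common eigenvector, the lowest sustainable entropy falls exponentially with the measurement strength, at the rate fixed by \erf{A}. How much of this advantage survives when the gates have finite speed remains open.

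\end{document}
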